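# Detecting LLM-Generated Tokens without Labels: A Threshold at One Half for Known Assistants

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Bayes-optimal detector of LLM-generated tokens can be learned from coauthored text alone, with no labels and no purely human text. In our model, an unknown human writes from left to right, and after each human token an assistant with a known law may insert an LLM span. Both may depend arbitrarily on the preceding text. Suppose that in every context the insertion has expected length at most $\kappa$ and an exponential tail of scale $\tau$. We prove that the worst-case answer changes sharply at $\kappa=1$, where the LLM may write half of the tokens. For $\kappa<1$, any language model with excess log-loss $\eta$ per token on coauthored text yields the posterior authorship probabilities with error $\widetilde O(\sqrt{\tau^3\eta})$, for every document length. With $2^d$ candidate human models and $N$ tokens, the resulting rate $\sqrt{\tau^3d/N}$ is minimax optimal up to logarithms. For every $\kappa>1$, there are instances where the Bayes detector is almost perfect, yet no label-free detector is guaranteed to beat chance appreciably without exponentially many documents in the document length. The threshold disappears if authorship follows a known Markov chain and the LLM's next-token law does not depend on where its span began. In that case labels improve the minimax rate by at most a constant factor, at every fixed LLM share.

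## 1 Introduction

Writers increasingly call on a large language model (LLM) in the middle of a document, keep its output and continue. Lu et al. (2026) proposed to attribute the individual tokens of such documents by smoothing a detection score. Their method uses no token labels, and it outperformed supervised detectors on real coauthored text. This raises a basic question: when can a detector that never sees a label match the best possible detector?

Existing guarantees for coauthored text do not answer this question. They start from a score that is assumed to separate the two authors, and their target is the local mean or the change points of that score. Good scores are themselves usually trained on text of known origin, which becomes harder to obtain as coauthoring spreads.

We study the question when the behavior of the assistant is known and the only data are unlabeled coauthored documents. If every document had a single author, one could subtract the known LLM component from the distribution of documents, whatever its share. In coauthored text, each author conditions on what the other wrote. The subtraction becomes recursive, and an error at one position feeds into later ones. We show that this feedback is damped when the human writes the majority of the text, and that otherwise it can grow exponentially.

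### 1.1 Related works

**Localization in coauthored text.** Supervised methods such as that of Su et al. (2025) require labeled tokens. Lu et al. (2026) bound the mean squared error of smoothed scores, and prove an oracle inequality for bandwidth selection under conditional independence. Li et al. (2026) obtain minimax change-point localization for a fixed score with separated means and independent or weakly dependent noise. Blanchet et al. (2026) study localization when the LLM embeds a watermark. We need no score separation, mixing condition on the text, or watermark, and we compete with the Bayes detector. In exchange, we assume a known insertion mechanism, whereas Lu et al. and Li et al. treat the labels as fixed.

**Learning with one known component.** Recovering a posterior from a known component and an estimated mixture is the idea behind the local false discovery rate (Efron et al., 2001) and positive–unlabeled learning (Blanchard et al., 2010). Ren et al. (2026) use the latter for document-level LLM detection. Our method is a recursive version of this idea. Thresholds at one half also occur in decompounding (Buchmann and Grübel, 2003) and lossy population recovery (Polyanskiy et al., 2017), which concern different observation models.

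**Hidden Markov models.** Sun and Cai (2009) use two-state posteriors for multiple testing. De Castro et al. (2017) bound smoothing errors uniformly in time by the errors of the estimated parameters, and Abraham et al. (2023) study when those parameters can be learned. Kaddouri and Ndaoud (2026) give sharp recovery rates for slowly switching Gaussian chains. These works assume that observations are independent given the labels. In our model a token can affect every later token, and our bounds use only the log-loss of the observed text.

### 1.2 Contributions

All of the following concern the model of Section 2.

- **Methodology.** We convert a known assistant and any language model fitted to unlabeled coauthored text into token-level posterior probabilities. We also obtain an estimate of the human language model.
- **A sharp threshold.** For $\kappa<1$, the conversion is stable uniformly in the document length, and its rate is minimax optimal up to logarithms (Theorems 4.1 and 4.3). For $\kappa>1$, every label-free method can need exponentially many documents on a problem that one labeled token resolves (Theorem 4.4).
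- **The standard switching model.** For Markov authorship with a single LLM next-token law, we attain the supervised minimax rate without labels at every fixed LLM share (Theorem 4.5).

### 1.3 Organization

Section 2 defines the model. Section 3 presents the method, and Section 4 states the results. Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

**Task and setting.** A document $X=(X_1,\dots,X_L)$ has tokens in a finite or countable vocabulary, so a "token" may also be a sentence. The hidden label $C_t$ is $0$ for a human token and $1$ for an LLM token, and $C_0=0$. A language model $p$ assigns a next-token distribution $p(\cdot\mid x)$ to every finite string $x$. For a string $y$, we write $p(y\mid x)$ for the product of its next-token probabilities.

**Coauthoring model.** The human is an unknown language model $p$. The *assistant* $G$ assigns to every string $x$ a distribution $G(\cdot\mid x)$ on finite strings. The empty string means that nothing is inserted. Starting from empty text, two steps are repeated:

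1. Given the current text $x$, draw $Y\sim G(\cdot\mid x)$ and append it with labels $1$.
2. Draw one token from $p(\cdot\mid xY)$ and append it with label $0$.

The document consists of the first $L$ tokens, and $m=m_p$ denotes its law. Thus $G$ describes when the LLM is called, its random hidden prompt, its decoding rule and when it stops. Let $\bar G(y\mid x)$ be the probability that $Y$ begins with $y$, and let
$$g_j(x)=\sum_{|y|=j}\bar G(y\mid x)$$
be the probability that $|Y|\ge j$.

We take $G$ as known. Some restriction of this kind is necessary, because a human with language model $m_p$ who never calls the LLM produces the same law of text.

A *Markov assistant* is the following special case. It inserts a nonempty span with probability $a>0$ and ends the span after each token with probability $b>0$. It draws every token from one language model $q$ given all preceding text, as is assumed for LLM text by Bao et al. (2024) and Lu et al. (2026). The labels then form a Markov chain. We write
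$$\lambda=1-a-b,\qquad \alpha=\frac a{a+b},\qquad \tau_0=\frac1{a+b}.$$

**Evaluation criterion.** The *Bayes score* is $w_t=\mathbb P(C_t=1\mid X)$. The error of an estimate $\widehat w$ is
$$\mathrm{Err}(\widehat w)=\frac1L\sum_{t=1}^L\mathbb E|\widehat w_t-w_t|.$$
The classifier $\mathbb I\{\widehat w_t\ge1/2\}$ exceeds the Bayes misclassification rate by at most $2\,\mathrm{Err}(\widehat w)$.

For a corpus of $n$ independent documents, put $N=nL$ and average all errors over the documents. Given a class $\mathcal P$ of human models, $\mathfrak R(G,\mathcal P)$ denotes the minimax error over $p\in\mathcal P$. Estimators may use $G$, $\mathcal P$ and the unlabeled corpus. Positive constants $A$ and $c$ depend only on their subscripts.

## 3 Method

We first express the posterior without reference to $p$. Let $Z_t=\max\{s\le t:C_s=0\}$ be the last human position, so that $C_t=\mathbb I\{Z_t<t\}$. For $0\le s\le t$, define
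$$u_t(s)=\mathbb P(Z_t=s\mid X_{\le t}),\qquad h_t=u_t(t),$$
$$R_{s,t}=\frac{\bar G(X_{s+1:t}\mid X_{\le s})}{m(X_{s+1:t}\mid X_{\le s})},\qquad f_t(s)=\frac{G(X_{s+1:t}\mid X_{\le s})}{\bar G(X_{s+1:t}\mid X_{\le s})},$$
with $0/0=0$. Here $f_t(s)$ is the probability that the next token is human, given $X_{\le t}$ and $Z_t=s$.

**Lemma 3.1 (Posterior by subtraction).** *We have $h_0=1$ and*
$$u_t(s)=h_sR_{s,t}\quad(s<t),\qquad h_t=1-\sum_{s<t}h_sR_{s,t}.\tag{1}$$
*Given $X_{\le T}$, the sequence $Z_T,Z_{T-1},\dots$ is a Markov chain started from $u_T$, with the following rule:*
$$Z_t=Z_{t+1}\text{ if }Z_{t+1}\le t;\quad\text{otherwise }Z_t=s\text{ with probability}\propto u_t(s)f_t(s).\tag{2}$$

*Proof.* For $s<t$,
$$\mathbb P(Z_t=s,\,X_{\le t}=x_{\le t})=\mathbb P(C_s=0,\,X_{\le s}=x_{\le s})\,\bar G(x_{s+1:t}\mid x_{\le s}),$$
which gives (1). The pairs $(X_{\le t},Z_t)$ form a Markov chain. A move from $Z_t=s$ to the human token $X_{t+1}$ has probability $f_t(s)\,p(X_{t+1}\mid X_{\le t})$. The second factor does not depend on $s$, so it cancels in Bayes' rule. ∎

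An error in $h_s$ enters each later $h_t$ with coefficient $R_{s,t}$. These coefficients satisfy
$$\mathbb E[R_{s,t}\mid X_{\le s}]\le g_{t-s}(X_{\le s}),\tag{3}$$
so their expected sum is at most the expected length of an insertion. This motivates our assumption.

**Assumption 3.2 (Amount and length of insertions).** *For some $\kappa>0$, some $\tau\ge1$ and every string $x$,*
$$\sum_{j\ge1}g_j(x)\le\kappa,\qquad\sum_{j\ge1}g_j(x)e^{j/\tau}\le3\kappa.$$

The first condition allows on average at most $\kappa$ LLM tokens per human token. The long-run LLM share is then at most $\kappa/(1+\kappa)$. The second condition follows from the first if spans have at most $\tau$ tokens, or if nonempty spans have geometric lengths with mean $\tau/2$.

We now replace $m$ by a fitted language model $\widehat m$, and write $\widehat R_{s,t}$ for the resulting ratio. A nonnegative vector $v=(v(0),\dots,v(t-1))$ is turned into a distribution on $\{0,\dots,t\}$ by
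$$\mathcal N(v)=\frac{\big(v,\ (1-\|v\|_1)_+\big)}{\max\{1,\|v\|_1\}}.$$

> **Algorithm 1: Token-level detection by subtraction**
>
> **Input:** document $X$, assistant $G$, language model $\widehat m$, integer bandwidth $k\ge1$.
>
> **Output:** scores $\widehat w_1,\dots,\widehat w_L$.
>
> 1. Set $\widehat h_0=1$.
> 2. For $t=1,\dots,L$, set $\widehat v(s)=\widehat h_s\widehat R_{s,t}\,\mathbb I\{s\ge t-k\}$ for $0\le s<t$. Then set $\widehat u_t=\mathcal N(\widehat v)$ and $\widehat h_t=\widehat u_t(t)$.
> 3. For each $t$, let $T=\min\{t+k,L\}$. Start from $\widehat u_T$ and apply rule (2) with $\widehat u$ in place of $u$, choosing the current position if all weights vanish. Return the resulting probability $\widehat w_t$ that $Z_t<t$.

The algorithm uses $O(Lk)$ span probabilities and $O(Lk^2)$ arithmetic operations. The model $\widehat m$ may come from ordinary next-token training on coauthored text, and it need not have the form $m_p$. Regarding $\widehat h_t$ as a function of the first $t$ tokens, we also estimate the human model by
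$$\widehat p(z\mid X_{<t})\ \propto\ \widehat m(z\mid X_{<t})\,\widehat h_t(X_{<t}z),$$
with an arbitrary choice if all weights vanish.

For a Markov assistant, no bandwidth is needed. Write $q_t$, $m_t$ and $\widehat m_t$ for the probabilities of $X_t$ given $X_{<t}$. Starting from $\widehat\rho_0=0$, compute in linear time
$$\begin{gathered}\widehat\pi_t=a+\lambda\widehat\rho_t,\qquad\widehat\rho_t=\min\{1,\ \widehat\pi_{t-1}q_t/\widehat m_t\},\\ \widehat w_L=\widehat\rho_L,\qquad\widehat w_t=\widehat w_{t+1}\frac{(1-b)\widehat\rho_t}{\widehat\pi_t}+(1-\widehat w_{t+1})\frac{b\widehat\rho_t}{1-\widehat\pi_t}.\end{gathered}\tag{4}$$
For $\widehat m=m$, these are the usual forward and backward recursions (Cappé et al., 2005). They then return $\rho_t=\mathbb P(C_t=1\mid X_{\le t})$, $\pi_t=\mathbb P(C_{t+1}=1\mid X_{\le t})$ and $w_t$.

## 4 Theory

We first treat $\kappa<1$, then $\kappa\ge1$, and finally Markov assistants. The model $\widehat m$ is fixed before the document is drawn. Its excess log-loss per token is
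$$\eta=\mathrm{KL}(m\,\|\,\widehat m)/L,$$
where the divergence is between laws of documents and is assumed finite.

**Theorem 4.1 (From log-loss to authorship).** *Suppose Assumption 3.2 holds with $\kappa<1$, and put*
$$\varepsilon_k=\frac{7\sqrt{k\eta}+3e^{-k/\tau}}{1-\kappa}.$$
*For every human model $p$ and every $L$, Algorithm 1 satisfies*
$$\mathrm{Err}(\widehat w)\le3k\varepsilon_k+8\exp\Big(-\frac{(1-\kappa)^2k}{32\tau}\Big),\tag{5}$$
$$\frac1L\sum_{t=1}^L\mathbb E\Big[\mathbb I\{C_t=0\}\,\mathrm{TV}\big(\widehat p(\cdot\mid X_{<t}),\,p(\cdot\mid X_{<t})\big)\Big]\le\varepsilon_k+\sqrt{2\eta}.\tag{6}$$
*If the algorithm is run with another assistant $G'$ satisfying the same assumption, the bound (5) increases by at most $6k\zeta/(1-\kappa)$, where $\zeta=\sup_x\sum_y|\bar G'(y\mid x)-\bar G(y\mid x)|$.*

For $0<\eta\le1/2$, the bandwidth $k=\lceil32(1-\kappa)^{-2}\tau\log(1/\eta)\rceil$ gives error at most $A_\kappa\sqrt{\tau^3\eta\log^3(1/\eta)}$. The human majority is used twice:

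- It makes the subtraction (1) a contraction in expectation.
- It makes distant text irrelevant. Two labelings of a window that are both mostly human must share a human position, and there the backward chains (2) merge. This replaces a mixing assumption.

**Corollary 4.2 (Learning without labels).** *Suppose Assumption 3.2 holds with $\kappa<1$. If $|\mathcal P|\le2^d$, $d\ge1$ and $N\ge2$, then*
$$\mathfrak R(G,\mathcal P)\le A_\kappa\sqrt{\frac{\tau^3d\log^3N}{N}}.$$

Only the total number of tokens matters. In particular, the corollary applies to a single long document, so it also covers corpora in which each document has its own author. The next theorem shows that the rate cannot be improved beyond the logarithm.

**Theorem 4.3 (Optimality below one half).** *Let $0<\kappa<1$, $L\ge\tau\ge10$ and $n,d\ge1$. There are a finite vocabulary, an assistant satisfying Assumption 3.2 and a class of $2^d$ human models such that*
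$$\mathfrak R(G,\mathcal P)\ge c\,\kappa\min\Big\{1,\sqrt{\tau^3d/N}\Big\}.$$

We next show that the condition $\kappa<1$ cannot be relaxed for any method.

**Theorem 4.4 (Failure from one half on).** *Let $\kappa\ge1$ and $\tau\ge4(1+\kappa)$. In each part below there are an assistant satisfying Assumption 3.2 and a class $\mathcal P$ of two human models, on a two-token vocabulary, with the stated properties.*

*(a) Let $J$ be an integer with $\kappa^J\ge2$. For all $n$ and $L$, the Bayes misclassification rate is at most $J\tau/L$ under both models. Under one of the two models, every classifier based on $n$ unlabeled documents has misclassification rate at least*
$$\frac12-\frac{J\tau}L-\sqrt n\,\kappa^{-J},$$
*where the unfavorable model may depend on the classifier.*

*(b) Let $n\ge1$ and $L\ge2\tau$. The labels form a Markov chain with stationary LLM share exactly $\kappa/(1+\kappa)$, and*
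$$\mathfrak R(G,\mathcal P)\ge c_\kappa\min\Big\{1,\ \kappa^{L/(2\tau)}/\sqrt n\Big\}.$$

To interpret (a), take $\kappa>1$, $L$ large and $J=\lfloor\epsilon L/\tau\rfloor$. The Bayes error is at most $\epsilon$, but guaranteeing an error below $1/2-2\epsilon$ requires at least $\epsilon^2\kappa^{2J}$ documents. After an initial stretch, the text determines every label under both models, and the two labelings are opposite. A single labeled token there identifies the model.

Part (b) shows that the obstruction occurs at every share above one half, even when the decision to call the LLM ignores the text. At $\kappa=1$, it shows that longer documents need not reduce the error.

In these examples, the LLM treats the first token of a span differently from the rest. For a Markov assistant this cannot happen, and the threshold disappears.

**Theorem 4.5 (Markov assistants).** *Let $a,b>0$, $a+b\le1/2$ and $L\ge2\tau_0$. For all language models $p$ and $q$, the recursion (4) satisfies*
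$$\mathrm{Err}(\widehat w)\le A_\alpha\sqrt{\tau_0\eta}.$$
*Consequently, $\mathfrak R(G,\mathcal P)\le A_\alpha\sqrt{\tau_0d/N}$ whenever $|\mathcal P|\le2^d$. Conversely, for all $n,d\ge1$ there are $q$ and a class of $2^d$ human models for which the minimax error is at least $c_\alpha\min\{1,\sqrt{\tau_0d/N}\}$, even if the estimator of the Bayes scores is given all the labels.*

## 5 Conclusion

When the assistant is known and inserts on average at most $\kappa<1$ tokens per human token, with exponentially bounded spans, next-token prediction on unlabeled text suffices to learn the Bayes detector. In the worst case, this fails as soon as the LLM may write half of the text.

Our model excludes later revision and human decisions that depend on information outside the text. The results are statistical: we do not address the computational cost of fitting $\widehat m$, and we report no experiments. Whether the logarithm in Corollary 4.2 is necessary remains open.

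## Appendix A: Proof of Theorems

### A.1 Two auxiliary bounds

For nonnegative vectors $v$ and $v'$, the triangle inequality gives
$$\|v\|_1\,\mathrm{TV}\Big(\frac v{\|v\|_1},\frac{v'}{\|v'\|_1}\Big)\le\|v-v'\|_1.\tag{7}$$
This remains true if a zero vector is normalized to an arbitrary distribution.

**Lemma A.1.** *Fix $0\le t_0<t_1\le L$. For $t_0\le j\le t_1$, let*
$$M_j=\frac{\widehat m(X_{t_0+1:j}\mid X_{\le t_0})}{m(X_{t_0+1:j}\mid X_{\le t_0})},\qquad\Psi=\min\Big\{1,\ \log\frac{\max_jM_j}{\min_jM_j}\Big\},\qquad K=-\mathbb E\log M_{t_1}.$$
*Then $\mathbb E\Psi\le7\sqrt K$.*

*Proof.* The process $M$ is a supermartingale started at $1$, and $-\log M$ is a submartingale. Let $\varphi(x)=x-1-\log x\ge0$. Optional stopping gives $\mathbb E\varphi(M_S)\le K$ for every stopping time $S\in[t_0,t_1]$.

For $0<r\le1$, the inequality $|\log x|\ge r$ implies $\varphi(x)\ge r^2/3$. Stopping when $|\log M_j|$ first reaches $r$ therefore gives $\mathbb P(\Psi\ge2r)\le3K/r^2$. Hence
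$$\mathbb E\Psi\le\int_0^\infty\min\{1,12K/y^2\}\,dy=2\sqrt{12K}\le7\sqrt K.\qquad∎$$

By the chain rule, $K$ is the sum of the expected next-token divergences over $(t_0,t_1]$. Over the whole document, these divergences sum to $L\eta$.

### A.2 Proof of Theorem 4.1

**Step 1: the forward pass.** Let $\delta_t=\mathrm{TV}(\widehat u_t,u_t)$ and $\delta_0=0$. Then $\delta_t$ is a function of $X_{\le t}$, and $|\widehat h_t-h_t|\le\delta_t$.

Along a smooth path of nonnegative vectors, $\mathcal N(v)$ moves in total variation at speed at most $\|\dot v\|_1/\max\{1,\|v\|_1\}$. This is immediate where $\|v\|_1\le1$, and it follows from (7) where $\|v\|_1\ge1$.

Fix $t$. For $s<t$, put
$$v(s)=h_sR_{s,t},\qquad\widetilde v(s)=\widehat h_sR_{s,t}\,\mathbb I\{s\ge t-k\}.$$
By (1), $u_t=\mathcal N(v)$. The straight path from $v$ to $\widetilde v$ gives $\mathrm{TV}(u_t,\mathcal N(\widetilde v))\le\|v-\widetilde v\|_1$.

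Take $M$ and $\Psi=\Psi_t$ from Lemma A.1 for the window $((t-k)_+,t]$. The path $\theta\mapsto\widetilde v(s)(M_s/M_t)^\theta$, $0\le\theta\le1$, joins $\widetilde v$ to $\widehat v$. It gives $\mathrm{TV}(\mathcal N(\widetilde v),\widehat u_t)\le\Psi_t$. Therefore
$$\delta_t\le\Psi_t+\sum_{s<t}\delta_sR_{s,t}+\sum_{s<t-k}R_{s,t}.\tag{8}$$

Each position lies in at most $k$ windows. Lemma A.1 and Jensen's inequality thus give $L^{-1}\sum_t\mathbb E\Psi_t\le7\sqrt{k\eta}$. Assumption 3.2 gives $\sum_{j>k}g_j(x)\le3e^{-k/\tau}$. Writing $\bar\delta=L^{-1}\sum_t\mathbb E\delta_t$, we average (8) and use (3) to obtain
$$\bar\delta\le7\sqrt{k\eta}+\kappa\bar\delta+3e^{-k/\tau}.$$
Hence $\bar\delta\le\varepsilon_k$.

**Step 2: the backward pass.** Let $T=\min\{t+k,L\}$ and $w_t^*=\mathbb P(C_t=1\mid X_{\le T})$. Given $X_{\le T}$, couple the true and estimated backward chains maximally at each step while they agree. They disagree at $T$ with probability $\delta_T$.

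A first disagreement at $l<T$ requires $C_{l+1}=0$. Its conditional probability is then the total variation distance between the normalized vectors $u_lf_l$ and $\widehat u_lf_l$. This distance is a function of $X_{\le l}$, and $\mathbb P(C_{l+1}=0\mid X_{\le l})=\|u_lf_l\|_1$. By (7), the unconditional probability of a first disagreement at $l$ is at most $\mathbb E\|(u_l-\widehat u_l)f_l\|_1\le2\mathbb E\delta_l$. Thus
$$\mathbb E|\widehat w_t-w_t^*|\le\mathbb E\delta_T+2\sum_{l=t}^{T-1}\mathbb E\delta_l.$$
In the sum over $t$, each $\mathbb E\delta_l$ has coefficient at most $2k+1\le3k$. The average is therefore at most $3k\varepsilon_k$.

**Step 3: the omitted future.** If $T=L$, then $w_t^*=w_t$. Otherwise, given $X$, draw independently $Z$ from the posterior given $X$ and $Z'$ from the posterior given $X_{\le T}$. Below $T$, both follow rule (2). Merging them at their first meeting shows that
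$$|w_t-w_t^*|\le\mathbb P(Z_l\ne Z_l'\text{ for all }t\le l\le T\mid X).$$

If both label position $l$ as human, then $Z_l=Z_l'=l$. So if they never meet, one of them labels at least half of $t,\dots,t+k-1$ as LLM tokens. Call this event $B_t$ for the true labels. Unconditionally, each of $Z_{t:T}$ and $Z'_{t:T}$ has the true law. Hence
$$\mathbb E|w_t-w_t^*|\le2\mathbb P(B_t).$$

To bound $\mathbb P(B_t)$, continue the writing process indefinitely. Let $W_t$ be the length of the run of LLM tokens starting at $t$, and let $r=(1-\kappa)k/8$. Summing over the position after which the span was inserted gives
$$\sum_{t\le L}\mathbb P(W_t>r)\le\sum_{s<L}\mathbb E\sum_{j>r}g_j(X_{\le s})\le3Le^{-r/\tau}.$$

On $B_t\cap\{W_t\le r\}$, consider the insertions after the first $\lfloor k/2\rfloor$ human tokens at positions at least $t$. Their total length is at least $k/2-r$. Put $\theta=(1-\kappa)/(4\tau)$. By convexity, $e^{\theta j}\le1-\theta\tau+\theta\tau e^{j/\tau}$. In every context, therefore,
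$$\mathbb Ee^{\theta|Y|}\le1+\theta\sum_{j\ge1}g_je^{\theta j}\le1+\theta\kappa(1+2\theta\tau)\le e^{\theta(1+\kappa)/2}.$$
Successive conditioning and Markov's inequality give
$$\mathbb P(B_t,\,W_t\le r)\le\exp\Big\{\theta\Big(\frac{(1+\kappa)k}4-\frac k2+r\Big)\Big\}=\exp\Big(-\frac{(1-\kappa)^2k}{32\tau}\Big).$$
This exponential also bounds $e^{-r/\tau}$, so the average of $\mathbb P(B_t)$ is at most four times it. Together with Step 2, this proves (5).

**Step 4: the human model.** Computing $\mathbb P(C_t=0,X_t=z\mid X_{<t})$ in two ways gives
$$m(z\mid X_{<t})\,h_t(X_{<t}z)=\mathbb P(C_t=0\mid X_{<t})\,p(z\mid X_{<t}).$$
By (7), the $t$-th term of (6) is at most
$$\mathbb E\|\widehat m(\cdot\mid X_{<t})-m(\cdot\mid X_{<t})\|_1+\mathbb E\delta_t.$$
Pinsker's and Jensen's inequalities now give (6).

**Step 5: a misspecified assistant.** Define $R'$ and $f'$ using $G'$ in place of $G$. In (8), the terms $\delta_sR_{s,t}$ become $\delta_sR'_{s,t}$, and $\sum_{s<t}|R'_{s,t}-R_{s,t}|$ is added. The added sum has average expectation at most $\zeta$. Hence $\bar\delta\le\varepsilon_k+\zeta/(1-\kappa)$.

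In Step 2, the probability of a first disagreement at $l$ gains the term $\mathbb E\|u_l(f_l-f_l')\|_1$. For each context and each string $y$,
$$\bar G\,|f-f'|\le|G-G'|+|\bar G-\bar G'|.$$
Since $G(y)=\bar G(y)-\sum_z\bar G(yz)$, the right side sums over $y$ to at most $3\zeta$. The added terms therefore average to at most $3\zeta$, and each is counted at most $k$ times. The total increase is at most $3k\zeta/(1-\kappa)+3k\zeta\le6k\zeta/(1-\kappa)$. ∎

### A.3 Proof of Corollary 4.2

We use the standard mixture argument (Yang and Barron, 1999). Put the uniform prior on $\mathcal P$. For document $i$, let $\widehat m^{(i)}$ be its posterior predictive law given documents $1,\dots,i-1$, and let $\eta_i$ be the excess log-loss of this law. By the chain rule,
$$L\sum_{i=1}^n\mathbb E\eta_i=\mathrm{KL}\Big(m_p^{\otimes n}\,\Big\|\,\frac1{|\mathcal P|}\sum_{p'\in\mathcal P}m_{p'}^{\otimes n}\Big)\le\log|\mathcal P|\le d.$$
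Thus $n^{-1}\sum_i\mathbb E\sqrt{\eta_i}\le\sqrt{d/N}$. Apply (5) conditionally on the earlier documents, with $k=\lceil32(1-\kappa)^{-2}\tau\log N\rceil$. Both exponentials are at most $1/N$, and the claim follows. ∎

### A.4 Proof of Theorem 4.3

In the construction, the parity of a span's endpoint reveals where it began. A small human delay then changes the Bayes score while barely changing the law of the text.

**Construction.** Let $\ell=\lfloor\tau/5\rfloor\ge2$ and $\omega=\kappa/(10\ell)$. The text consists of independent blocks of $5\ell$ tokens, and positions below refer to one block. Position $1$ holds a human token chosen uniformly from $d$ symbols, called the type of the block. All other tokens are $0$ or $1$. The LLM writes only $0$.

For $1\le i\le\ell$, two spans are possible:

- An *early* span is inserted after position $i$ and ends at $3\ell+2i-1$.
- A *late* span is inserted after position $2\ell+i$ and ends at $3\ell+2i$.

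If the $r$-th of these $2\ell$ opportunities is reached, it is taken with probability $\omega/(1-(r-1)\omega)\le2\omega$. At most one span occurs, and each has probability $\omega$. Spans have at most $4\ell\le\tau$ tokens, so Assumption 3.2 holds.

Index the human models by $\sigma\in\{0,1\}^d$. In a block of type $i$, put $\beta=1-\epsilon\sigma_i$, where $\epsilon=\frac12\min\{1,\sqrt{\ell^3d/N}\}$. Once a $1$ has appeared, the human writes $1$. Until then, the human writes $0$, with two exceptions:

- At position $3\ell+1$, the human writes $0$ with probability $\omega(1-\beta)/\{\beta(1-2\ell\omega)\}$, and otherwise $1$.
- At position $3\ell+1+j$, for $1\le j\le\ell$, the human writes $1$ with probability $\beta$.

**The law of the text.** Given the type, let $H_j$ be the probability that position $3\ell+1+j$ is human and is preceded by no $1$. Then
$$H_1=\omega(1-\beta)/\beta+\omega,\qquad H_{j+1}=(1-\beta)H_j+\omega.$$
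So $H_j=\omega/\beta$ for $j\le\ell$, and the first $1$ falls at each such position with probability $\omega$, whatever $\beta$ is.

The remaining outcomes are no $1$ at all, and a first $1$ at $3\ell+1$. Their probabilities are $\ell\omega+y$ and $1-2\ell\omega-y$, where $y=\omega(1-\beta)/\beta\le2\omega\epsilon$. The $\chi^2$ divergence of the law with $\beta=1-\epsilon$ from the law with $\beta=1$ is therefore at most $8\omega\epsilon^2/\ell\le\epsilon^2/\ell^2$.

The corpus has at most $2N/(5\ell)$ blocks, counting incomplete ones, and each has type $i$ with probability $1/d$. By Pinsker's inequality, changing $\sigma_i$ changes the law of the corpus by at most $1/2$ in total variation.

**The Bayes scores.** Suppose the first $1$ is at $3\ell+1+j$, with $j$ even and $2\le j\le\ell$. Positions $\ell+1,\dots,2\ell$ are LLM tokens exactly when an early span occurred. If $\beta=1$, their Bayes score is $0$. If $\beta=1-\epsilon$, it is at least $\beta(1-\beta)\ge\epsilon/2$, which is the posterior probability of the span ending at $3\ell+j-1$.

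We finish by Assouad's argument (Tsybakov, 2009). Fix a complete block and two models that differ only in $\sigma_i$. The block has type $i$ and one of the outcomes just described with probability $\lfloor\ell/2\rfloor\omega/d$, and each such outcome is equally likely under both models. The two laws of the other blocks overlap in mass at least $1/2$. On these outcomes, the expected total errors in the block under the two models thus sum to at least
$$\frac{\lfloor\ell/2\rfloor\omega}d\cdot\frac12\cdot\frac{\ell\epsilon}2.$$
Average over $\sigma$, and sum over $i$ and over the at least $N/(10\ell)$ complete blocks. Dividing by $N$ gives $c\kappa\epsilon$. ∎

### A.5 Proof of Theorem 4.4

Let the vocabulary be $\{0,1\}$ and let $b=2/\tau\le1/4$. In context $x$, a nonempty span is inserted with probability $b\,r(x)$, where $r(x)\le\kappa$. The span ends after each token with probability $b$. Unless stated otherwise, it has the form $10\cdots0$. Assumption 3.2 holds, because $\sum_jg_j=r$ and
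$$\sum_jg_je^{j/\tau}=\frac{br}{e^{-1/\tau}-1+b}\le2r.$$

**A human who masks the labels.** Let $\rho$ be the posterior probability that the last token of $x$ is an LLM token. Suppose $r(1-\rho)\le1$. The next token is an LLM-written $1$ with probability $br(1-\rho)$, and an LLM-written $0$ with probability $(1-b)\rho$. It is human with the remaining probability,
$$b\{1-r(1-\rho)\}+(1-b)(1-\rho).$$
The *masking rule* makes $p(1\mid x)$ and $p(0\mid x)$ proportional to these two terms. This is a valid recursive definition, because $\rho$ depends on $p$ only at shorter contexts. Under this rule, the next token is $1$ with probability $b$, whatever $\rho$ is, and
$$\rho\mapsto r(1-\rho)\ \text{ after a }1,\qquad\rho\mapsto\rho\ \text{ after a }0.\tag{9}$$

In both parts, the two laws of the text will differ only in the geometric waiting time for the first $1$. For success probabilities $b_1$ and $b_2$, the divergence between documents is then at most
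$$\frac{\mathrm{KL}(\mathrm{Bern}(b_1)\,\|\,\mathrm{Bern}(b_2))}{b_1}\le\frac{(b_1-b_2)^2}{b_1b_2(1-b_2)}.\tag{10}$$

**(a)** Let $\delta=\kappa^{-J}\le1/2$ and $\delta_i=\min\{1,\kappa^{\lfloor i/2\rfloor}\delta\}$. In a context containing $i$ ones, set $r=\delta_{i+1}/\delta_i$. This equals $1$ for even $i$ and is at most $\kappa$ for odd $i$.

Before the first $1$, the human $p$ always writes $0$. The human $p'$ writes $1$ with probability $b\delta/\{(1-\delta)(1-b)\}$. The first $1$ therefore arrives with probability $b$ per step under $p$ and $b/(1-\delta)$ under $p'$. Immediately after it, $\rho=1$ under $p$ and $\rho=1-\delta$ under $p'$.

From then on, both humans use the masking rule. Induction with (9) shows that the rule is always available, and that after $i\ge1$ ones, $\rho$ takes the following values.

| | $i$ odd | $i$ even |
|---|---|---|
| under $p$ | $1$ | $0$ |
| under $p'$ | $1-\delta_i$ | $\delta_i$ |

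Let $S$ be the position of the $2J$-th one. Under both models, $\mathbb ES\le2J/b=J\tau$. For $t\ge S$ we have $\delta_i=1$. The text then determines $C_t$, and the two models give opposite values. In particular, both Bayes misclassification rates are at most $J\tau/L$.

By (10), the divergence per document is at most $4\delta^2$. The two corpus laws are thus within $\sqrt{2n}\,\delta$ in total variation. For any classifier, its two error probabilities at position $t$ sum to at least $\mathbb P_p(S\le t)-\sqrt{2n}\,\delta$. Averaging over $t$ and dividing by two proves (a).

**(b)** Set $r\equiv\kappa$. The labels form a Markov chain with $a=\kappa b$, stationary share $\alpha=\kappa/(1+\kappa)\ge1/2$ and $\lambda=1-a-b\ge1/2$. Put
$$D=\frac{1-\alpha}{4\kappa}\le\frac18,\qquad\delta=\frac D{4\sqrt n}.$$

Before the first $1$, choose $p^\pm$ so that the next token is $1$ with total probability $a/(\alpha\pm\delta)$. This is possible because that number lies in $[a,2/3]$. Immediately after the first $1$, we have $\rho=\alpha\pm\delta$.

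Define a function $\Delta$ of the text, equal to $\delta$ at the first $1$, and continue as follows.

- If $|\Delta|\le D$, use the masking rule. Multiply $\Delta$ by $-\kappa$ after a $1$, and leave it unchanged after a $0$.
- If $|\Delta|>D$, the human writes $0$, and a newly inserted span consists only of zeros. Multiply $\Delta$ by $\lambda$.

The assistant is the same in both models. By induction, $\rho=\alpha\pm\Delta$ under $p^\pm$. In the first case, this follows from (9), since $\kappa(1-\rho)=\alpha\mp\kappa\Delta\in[0,1]$. In the second case, the next token is certainly $0$, so $\rho\mapsto a+\lambda\rho=\alpha\pm\lambda\Delta$.

After the first $1$, the text has the same conditional law under both models. By (10), the divergence per document is at most $50\delta^2$. The corpus laws are therefore within $1/6$ in total variation.

Let $J=\lfloor L/(2\tau)\rfloor\ge1$. Let $S$ be the first time at which either $J$ ones have appeared or $|\Delta|>D$. Until $S$, each token is $1$ with probability at least $b$, so $\mathbb ES\le J/b\le L/4$. Once $|\Delta|$ has exceeded $D$, it never falls below $\lambda D$. Hence, for $t\ge S$,
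$$|\Delta_t|\ge D_*:=\min\{D/2,\ \kappa^{J-1}\delta\}.$$

Condition on the other documents and on a prefix $X_{\le t}$ with $t\ge S$. The rest of the document has a common law under the two models. Under this law, the Bayes scores $w_t^\pm$ have means $\alpha\pm\Delta_t$. The two conditional expected errors of any estimate therefore sum to at least $2D_*$. The two unconditional errors, averaged over $t$, sum to at least $2D_*(3/4-1/6)$. This proves (b). ∎

### A.6 Proof of Theorem 4.5

**The forward error at stopping times.** Put $D_t=|\widehat\rho_t-\rho_t|$. Divide the document into blocks $B=(t_0,t_1]$ of length $k=\lceil\tau_0\rceil$, where the last block may be shorter. On $B$, let $\widetilde\rho$ follow the forward recursion in (4) with $m$ in place of $\widehat m$, starting from $\widetilde\rho_{t_0}=\widehat\rho_{t_0}$.

Take $M$ and $\Psi=\Psi_B$ from Lemma A.1. We have
$$M_t\widehat\rho_t=\min\big\{M_t,\ (aM_{t-1}+\lambda M_{t-1}\widehat\rho_{t-1})\,q_t/m_t\big\}.$$
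Induction gives $(\min_jM_j)\widetilde\rho_t\le M_t\widehat\rho_t\le(\max_jM_j)\widetilde\rho_t$. Since both $\widehat\rho_t$ and $\widetilde\rho_t$ lie in $[0,1]$, it follows that $|\widehat\rho_t-\widetilde\rho_t|\le\Psi_B$. Also,
$$|\widetilde\rho_t-\rho_t|\le\lambda\,|\widetilde\rho_{t-1}-\rho_{t-1}|\,q_t/m_t,$$
so $\lambda^{-t}|\widetilde\rho_t-\rho_t|$ is a supermartingale. Every stopping time $S$ with values in $B$ therefore satisfies
$$\mathbb ED_S\le\epsilon_B:=\mathbb ED_{t_0}+\mathbb E\Psi_B.\tag{11}$$
For a full block, $\lambda^k\le e^{-1}$ also gives $\mathbb ED_{t_1}\le e^{-1}\mathbb ED_{t_0}+\mathbb E\Psi_B$. Since $D_0=0$, Lemma A.1 and the Cauchy–Schwarz inequality yield
$$\sum_B\epsilon_B\le3\sum_B\mathbb E\Psi_B\le21\sqrt{\lceil L/k\rceil L\eta}\le30L\sqrt{\eta/\tau_0}.\tag{12}$$

**The backward error.** Subtracting the two backward recursions gives, for $t<L$,
$$w_t-\widehat w_t=\gamma_t(w_{t+1}-\widehat w_{t+1})+(\rho_t-\widehat\rho_t)F_t,$$
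where
$$\gamma_t=\frac{\lambda\widehat\rho_t(1-\widehat\rho_t)}{\widehat\pi_t(1-\widehat\pi_t)}\ge0,\qquad F_t=\frac{a(1-b)w_{t+1}}{\pi_t\widehat\pi_t}+\frac{b(1-a)(1-w_{t+1})}{(1-\pi_t)(1-\widehat\pi_t)}.$$
Let $\nu=\min\{a,b\}=\min\{\alpha,1-\alpha\}/\tau_0$. Direct calculation shows that
$$1-\gamma_t=\frac{a(1-\widehat\rho_t)}{\widehat\pi_t}+\frac{b\widehat\rho_t}{1-\widehat\pi_t}\ge\nu.$$
We have $\mathbb E[w_{t+1}\mid X_{\le t}]=\pi_t$. We also have $\widehat\rho_t-b\le\widehat\pi_t$ and $1-\widehat\rho_t-a\le1-\widehat\pi_t$. Hence
$$\mathbb E[F_t\mid X_{\le t}]=\frac{a(1-b)}{\widehat\pi_t}+\frac{b(1-a)}{1-\widehat\pi_t}\le1-\gamma_t+a+b\le A_\alpha(1-\gamma_t).$$

Set $\gamma_L=0$, $V_1=1$ and $V_{t+1}=1+\gamma_tV_t$, so that $V_t\le1/\nu$. Iterating the backward identity and summing over $t$ gives
$$L\cdot\mathrm{Err}(\widehat w)\le A_\alpha\,\mathbb E\sum_{t=1}^LD_t\,V_t(1-\gamma_t).$$
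The weights $V_t(1-\gamma_t)=1+V_t-V_{t+1}$ are nonnegative and adapted. Their sum over a block is at most $\Omega=k+1/\nu\le A_\alpha\tau_0$.

Let $S(y)$ be the first time in the block at which the accumulated weight exceeds $y$, or $t_1$ if there is none. The block's contribution to the sum is at most $\int_0^\Omega D_{S(y)}\,dy$. By (11), its expectation is at most $\Omega\epsilon_B$. Now (12) gives $\mathrm{Err}(\widehat w)\le A_\alpha\sqrt{\tau_0\eta}$. The bound on $\mathfrak R$ follows as in Section A.3.

**The lower bound with labels.** Both authors write a fixed symbol, except at positions $k,2k,\dots$. There they write a pair $(i,z)\in\{1,\dots,d\}\times\{\pm1\}$. The LLM chooses the pair uniformly. The human indexed by $\sigma\in\{\pm1\}^d$ chooses it with probability $(1+\epsilon\sigma_iz)/(2d)$, where $\epsilon=\frac13\min\{1,\sqrt{kd/N}\}$.

Changing one coordinate of $\sigma$ changes the law of the labeled corpus by divergence at most $3N\epsilon^2/(kd)\le1/3$. The change in total variation is therefore at most $1/2$.

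Fix $t\ge k$. Let $t_0$ be the largest multiple of $k$ not exceeding $t$, and write $X_{t_0}=(i,z)$. Let $Q$ be the transition matrix of the labels. The posterior of $(C_{t_0},C_t)=(j,j')$ is proportional to
$$\phi(j)\,\xi^{1-j}\,Q^{t-t_0}(j,j')\,\chi(j'),\qquad\xi=1+\epsilon\sigma_iz.$$
Here $\phi$ is the law of $C_{t_0}$ given the earlier text, and $\chi$ is the likelihood of the later text given $C_t$. Neither depends on $z$.

All entries of $Q^k$ are at least $c_0=(1-e^{-1})\min\{\alpha,1-\alpha\}$, and single-token likelihood ratios lie in $[1/2,2]$. Hence $\phi\ge c_0$ and $\chi(0)/\chi(1)\in[c_0/2,\,2/c_0]$. Moreover, $\det Q^{t-t_0}=\lambda^{t-t_0}\ge1/4$. With $\Sigma$ denoting the normalizing sum,
$$\frac{\partial w_t}{\partial\xi}=-\frac{\phi(0)\phi(1)\chi(0)\chi(1)\,\lambda^{t-t_0}}{\Sigma^2}\le-c_\alpha.$$

Changing $z$ from $-1$ to $1$ thus moves $w_t$ by at least $2c_\alpha\epsilon$, in the direction $-\sigma_i$. If $\sigma$ and $\sigma'$ differ only in coordinate $i$, their Bayes scores move in opposite directions. They therefore differ by at least $2c_\alpha\epsilon$ for at least one value of $z$.

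Given the labels and all other tokens, that value of $X_{t_0}$ has probability at least $1/(4d)$ under both models. The two laws of the conditioning variables overlap in mass at least $1/2$. On the event that $X_{t_0}$ has first coordinate $i$, the two expected errors at $t$ thus sum to at least $c_\alpha\epsilon/(4d)$.

Averaging over $\sigma$ and summing over $i$ gives expected error at least $c_\alpha\epsilon/8$ at every $t\ge k$. Since $L\ge2\tau_0$, these positions make up at least half of the document. ∎
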